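\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathsf E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gap}{\operatorname{Gap}}
\newcommand{\risk}{\mathfrak R}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\theenumi}

\title{The cost of one call per sample in stochastic splitting\\ for monotone inclusions}
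\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With an exact oracle, reflection lets a splitting method save one of its two calls per
iteration. We show that this saving cannot be carried over to calls per sample. Consider,
on an infinite-dimensional Hilbert space, the sum of a $\nu$-strongly monotone operator $A$
and the mean of monotone, $\mu$-Lipschitzian random operators, and set $a=\nu/\mu$. Suppose
that the samples agree at the solution, which lies within distance $R$ of the starting
point. Among all randomized methods that consult each of $n$ samples in a single round, at
any finite number of points, the minimax mean squared error is exactly $R^2(1+a^2)^{-n}$.
The plain forward-backward method attains it. With two rounds per sample, the minimax error
is $R^2\exp(-n(2a+\mathcal O(a^2)))$ for small $a$. For skew affine samples and
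$A=\nu\Id$, we find its exact value for every number of rounds. When there is noise at the
solution, we determine the sample complexity of one and two rounds up to constants, and do
the same for the primal-dual gap at a saddle point of a problem with sampled bilinear
coupling.
\end{abstract}

{\bf Keywords:} monotone inclusion, stochastic splitting, reflected method, single-call
method, oracle complexity, lower bound, Chebyshev problem, primal-dual gap

{\bf Mathematics Subject Classifications (2020):} 47H05, 90C15, 90C47, 90C60, 41A50

\section{Introduction}

Stochastic programs, games and saddle point problems often lead to the following inclusion
on a real Hilbert space $\HH$:
\begin{equation}\label{e:prob}
\text{find $\bar x\in\HH$ such that }\;0\in(A+B)\bar x,\qquad B=\E[B_\xi].
\end{equation}
Here $A$ is maximally monotone, and each realization of the random operator $B_\xi$ is
monotone and $\mu$-Lipschitzian. When $B$ itself is available, Tseng's
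forward-backward-forward method \cite{Tseng} solves \eqref{e:prob} with two calls of $B$
per iteration. The reflected methods of \cite{Mal15,MT,CV} need only one. Nguyen and V\~u
\cite{NV} brought this idea to the stochastic setting. For \eqref{e:prob}, their method is
\begin{equation}\label{e:srfb}
x_{j+1}=(\Id+\gamma_jA)^{-1}\big(x_j-\gamma_jB_{\xi_j}(2x_j-x_{j-1})\big),
\end{equation}
which uses one estimate of $B$ where the method of \cite{Vu16} uses two. Other stochastic
single-call methods are studied in \cite{Hsieh,KLL,CGL}.

For $\nu$-strongly monotone variational inequalities with an exact oracle, one call per
iteration already gives the optimal complexity $\mathcal O((\mu/\nu)\log(1/\varepsilon))$
\cite{KLL,ZHZ}. With samples, the same order is obtained by calling each sample twice, at
the price of a term that depends only on the variance at the solution \cite{Mish,GBGL}.
Particular methods that use independent samples are known to diverge on some bilinear games
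\cite{Chav,Mish}. These examples leave open whether a better use of reflection, memory or
variance reduction could make the second call on a sample unnecessary.

We answer this question in the negative, and we compute what the second call is worth. Say
that a method has $k$ rounds if it consults each sample at most $k$ times, each time at
finitely many points chosen together. Let $A$ be $\nu$-strongly monotone, set $a=\nu/\mu$,
and let $\HH$ be infinite-dimensional. Suppose that $\|\bar x\|\le R$ and that
$B_\xi\bar x=B\bar x$ almost surely, so that any one sample determines the solution. We
prove that no randomized $k$-round method with $n$ samples has worst-case mean squared
error below
\begin{equation}\label{e:formula}
R^2\Big((1+a^2)\big(a+\sqrt{1+a^2}\big)^{2(k-1)}\Big)^{-n}.
\end{equation}
For $k=1$, the forward-backward method attains \eqref{e:formula} on the whole class. For
$k=2$, a variant of Tseng's method attains it up to the factor $(1+a^2)^n$. For every $k$,
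it is attained on skew affine samples with $A=\nu\Id$. Thus, for small $a$, the first round
on a sample is worth a factor of about $\exp(-a^2)$ and the second a factor of about
$\exp(-2a)$. One round needs of order $(\mu/\nu)^2\log(R^2/\varepsilon)$ samples to reach
mean squared error $\varepsilon$, while two need of order
$(\mu/\nu)\log(R^2/\varepsilon)$.

The lower bound rests on a product construction, in which different samples multiply by
independent coordinates. After a random rotation, the error of any method is controlled by
a polynomial in $n$ variables of degree at most $k$ in each. The resulting extremal problem
splits into $n$ copies of a classical Chebyshev problem.

Section \ref{s:back} contains the notation and two auxiliary lemmas. Section \ref{s:main}
presents the algorithms and proves \eqref{e:formula}. It then treats noise at the solution,
finite dimension, and common zeros of merely monotone samples. Section \ref{s:erg} turns to
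the primal-dual gap in saddle point problems.

\section{Notation and background}\label{s:back}

The space $\HH$ is real and separable. It is infinite-dimensional, except in
Theorem~\ref{t:dim}. Our terminology follows \cite{BC}. The resolvent of $A$ is
$J_A=(\Id+A)^{-1}$. We call $A$ $\nu$-strongly monotone if $A-\nu\Id$ is monotone, and we
allow $\nu=0$. An operator $B$ is $1/\mu$-cocoercive if
$\mu\scal{Bx-By}{x-y}\ge\|Bx-By\|^2$ for all $x,y$. We write $X\asymp Y$ if $X/Y$ lies
between two positive absolute constants.

For a Euclidean space $V$, we set $V_\CC=V+iV$, with $\|x+iv\|^2=\|x\|^2+\|v\|^2$. An
operator on $V$ acts on $V_\CC$ through the real and imaginary parts. Given distinct real
nodes $t_0,\ldots,t_k$, the Lagrange basis polynomials are $\ell_0,\ldots,\ell_k$.

Random rotations are a standard way to remove linear span assumptions from lower bounds; see
\cite{WS16}, and \cite{Chewi} for linear oracles. We use the following form.

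\begin{lemma}\label{l:rot}
Let $U$ be uniformly distributed on the orthogonal group of a Euclidean space $V$. Consider
a procedure with at most $T$ steps and a random seed independent of $U$. At step $t$, it
selects $w\in V$ as a function of the seed and the earlier answers, and asks either for
$Uw$ (a forward step) or for $U^*w$ (a backward step). Set $W_0=\{0\}$, and let
$W_t=W_{t-1}+\RR w$ after a forward step and $W_t=W_{t-1}+\RR U^*w$ after a backward step.
\begin{enumerate}
\item\label{l:roti} Given the seed and the earlier answers, the answer to a backward step
is a known vector of $W_{t-1}$ plus a known multiple of a uniformly distributed unit vector
of $W_{t-1}^\perp$.
\item\label{l:rotii} Without changing the joint law of the seed and the answers, we may
assume that $W_t\subset W_{t-1}+\RR g_t$ at every backward step, where $g_1,\ldots,g_T$ are
independent standard Gaussian vectors of $V$, independent of the seed.
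\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction that, given the seed and the first $t$ answers, $U$ is known on $W_t$
and its restriction to $W_t^\perp$ is a uniformly distributed isometry onto
$(UW_t)^\perp$. The next question concerns only the component of $w$ in $W_t^\perp$, or in
$(UW_t)^\perp$ for a backward step. If this component is zero, nothing is revealed.
Otherwise, its image under the isometry, or under its inverse, is uniform on a sphere.
Given that image, the isometry between the two orthogonal complements is again uniform. This
completes the induction and proves \ref{l:roti}. For \ref{l:rotii}, generate the answers
one at a time according to these conditional laws. At a backward step $t$, use the
normalized projection of $g_t$ onto $W_{t-1}^\perp$ as the uniform unit vector.
\end{proof}

The next lemma is the solution of a Chebyshev problem due to Freund and Ruscheweyh
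\cite{FR}; see also \cite{BLO}. We include a short verification.

\begin{lemma}\label{l:cheb}
Let $a>0$ and $k\ge1$, and set $b=\sqrt{1+a^2}$ and $\rho=a+b$. There exist nodes
$1=t_0>\cdots>t_k=-1$ and a complex polynomial $Q$ of degree at most $k$ such that
$|Q|\le1$ on $[-1,1]$ and
\begin{equation}
|Q(ia)|=\sum_{j=0}^k|\ell_j(ia)|=b\rho^{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
Set $l=k-1$. With $t=\cos\varphi$, the formula
\begin{equation}
bQ(t)=(at+i)\cos l\varphi-b\sin\varphi\sin l\varphi
\end{equation}
defines a polynomial of degree at most $k$. Expanding the squares gives
\[
b^2\big(1-|Q(t)|^2\big)=(a\sin\varphi\cos l\varphi+b\cos\varphi\sin l\varphi)^2\ge0
\qquad(\varphi\in[0,\pi]).
\]
The point $t=ia$ corresponds to the complex $\varphi$ with $\exp(i\varphi)=i\rho$, for
which $\sin\varphi=b$. Hence $bQ(ia)=ib^2\exp(il\varphi)$ and $|Q(ia)|=b\rho^{l}$.

For $\varphi\in[0,\pi]$, write $b\cos\varphi+ia\sin\varphi=|a+it|\exp(i\psi(\varphi))$,
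where $\psi$ increases continuously from $0$ to $\pi$. For $0\le j\le k$, define
$\varphi_j$ by $l\varphi_j+\psi(\varphi_j)=j\pi$, and set $t_j=\cos\varphi_j$. Then
$\exp(il\varphi_j)=(-1)^j(bt_j-ia\sin\varphi_j)/|a+it_j|$, and therefore
\[
Q(t_j)=(-1)^j\frac{a+it_j}{|a+it_j|}.
\]
With $\omega(t)=\prod_j(t-t_j)$, we have
$\ell_j(ia)=\omega(ia)/\big(i(a+it_j)\omega'(t_j)\big)$, and $\omega'(t_j)$ has the sign
$(-1)^j$. So the numbers $\ell_j(ia)Q(t_j)$ all have the same argument. Their sum is
$Q(ia)$ and $|Q(t_j)|=1$, which proves the lemma.
\end{proof}

\section{Algorithms and convergence rates}\label{s:main}

\begin{problem}\label{p:main}
Fix $\mu,R>0$ and $\nu,\sigma\ge0$. An instance consists of the following.
\begin{itemize}
\item A maximally monotone and $\nu$-strongly monotone operator $A$.
\item A jointly measurable random operator $B_\xi\colon\HH\to\HH$ with mean $B$, whose
realizations are monotone and $\mu$-Lipschitzian.
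\item A point $\bar x\in\zer(A+B)$ with $\|\bar x\|\le R$ and
$\E\|B_\xi\bar x-B\bar x\|^2\le\sigma^2$.
\end{itemize}
The class of these instances is $\mathcal M_\sigma$. We single out two subclasses of
$\mathcal M_0$. In $\mathcal C$, every $B_\xi$ is $1/\mu$-cocoercive. In $\mathcal S$,
$A=\nu\Id$ and every $B_\xi$ is affine with a skew-adjoint linear part.
\end{problem}

\begin{definition}
Let $\xi_1,\ldots,\xi_n$ be independent copies of $\xi$. A \emph{$k$-round method with $n$
samples} knows $A$ and the constants, and has an independent random seed. In each round, it
selects an index $j$ and at most $q$ points, and receives the values of $B_{\xi_j}$ at
these points. Each index may be selected in at most $k$ rounds, in any order. Finally, it
outputs a point $\hat x$. All choices are measurable functions of the seed and the earlier
answers, and $q$ is any finite number attached to the method. For a class $\mathcal P$ of
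instances, we set
\begin{equation}
\risk_k(n;\mathcal P)=\inf_{\text{$k$-round methods}}\ \sup_{\mathcal P}\
\E\|\hat x-\bar x\|^2 .
\end{equation}
\end{definition}

The upper bounds will mostly come from the following two methods.

\begin{algorithm}\label{a:main}
Let $x_1=0$ and $\gamma_1,\ldots,\gamma_n>0$. For $j=1,\ldots,n$, compute
$y_j=J_{\gamma_jA}(x_j-\gamma_jB_{\xi_j}x_j)$ and update by one of the rules
\begin{align}
x_{j+1}&=y_j,\label{e:one}\\
x_{j+1}&=y_j-\frac{\gamma_j}{1+2\gamma_j\nu}\big(B_{\xi_j}y_j-B_{\xi_j}x_j\big).
\label{e:two}
\end{align}
\end{algorithm}

\begin{remark}\leavevmode
\begin{enumerate}
\item Rule \eqref{e:one} is the stochastic forward-backward method, which has one round.
Rule \eqref{e:two} has two rounds, and for $\nu=0$ it is Tseng's method with a shared
sample. The damping by $1+2\gamma_j\nu$ is the one used in the deterministic proximal
extragradient step of \cite{JJM}.
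\item One-round methods include \eqref{e:srfb}, the single-call methods of
\cite{Hsieh,KLL,CGL}, extragradient and forward-backward-forward methods with independent
samples, and their mini-batch versions. They also include variance reduction based on
differences $B_{\xi_j}x_j-B_{\xi_j}x_{j-1}$, because both points are chosen before the
sample is consulted.
\end{enumerate}
\end{remark}

We begin with two lemmas, one for the upper bounds and one for the lower bounds. For
Algorithm~\ref{a:main}, set $p_j=(x_j-y_j)/\gamma_j-B_{\xi_j}x_j\in Ay_j$ and
\[
s_j=\E\|x_j-\bar x\|^2,\qquad d_j=\E\|x_j-y_j\|^2,\qquad
\eta_j=\scal{p_j+B\bar x}{y_j-\bar x}-\nu\|y_j-\bar x\|^2\ge0 .
\]

\begin{lemma}\label{l:step}
Consider an instance in $\mathcal M_\sigma$, and write $\gamma=\gamma_j$. Under rule
\eqref{e:one},
\begin{equation}\label{e:est1}
(1+\gamma\nu)^2s_{j+1}+2\gamma\E\eta_j\le s_j+\gamma^2(\mu\sqrt{s_j}+\sigma)^2 .
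\end{equation}
Under rule \eqref{e:two},
\begin{equation}\label{e:est2}
(1+2\gamma\nu)s_{j+1}+2\gamma\E\eta_j+\Big(1-\frac{\gamma^2\mu^2}{1+2\gamma\nu}\Big)d_j
\le s_j+2\gamma\sigma\sqrt{d_j}.
\end{equation}
In particular, under rule \eqref{e:two} with $\gamma\le1/(2\mu)$,
\begin{equation}\label{e:est3}
(1+2\gamma\nu)s_{j+1}+2\gamma\E\eta_j\le s_j+2\gamma^2\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $j$. By the definition of $p$,
\[
(1+\gamma\nu)(y-\bar x)+\gamma\big(p+B\bar x-\nu(y-\bar x)\big)
=x-\bar x-\gamma(B_\xi x-B\bar x).
\]
The squared norm of the left side is at least
$(1+\gamma\nu)^2\|y-\bar x\|^2+2\gamma\eta$. On the right side, $\xi$ is independent of
$x$, so the cross term has expectation $-2\gamma\E\scal{Bx-B\bar x}{x-\bar x}\le0$.
Minkowski's inequality gives $\E\|B_\xi x-B\bar x\|^2\le(\mu\sqrt s+\sigma)^2$. This proves
\eqref{e:est1}.

Next, set $c=1+2\gamma\nu$, $\Delta=\gamma(B_\xi y-B_\xi x)$ and
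$\zeta=B_\xi\bar x-B\bar x$. Since $\gamma(p+B_\xi y)=x-y+\Delta$ and $B_\xi$ is monotone,
\[
\scal{x-y+\Delta}{y-\bar x}\ge
\gamma\big(\eta+\nu\|y-\bar x\|^2+\scal{\zeta}{y-\bar x}\big).
\]
We have $2\scal{x-y}{y-\bar x}=\|x-\bar x\|^2-\|y-\bar x\|^2-\|x-y\|^2$, and the next
iterate is $x_+=y-\Delta/c$. Hence
\[
c\|x_+-\bar x\|^2+2\gamma\eta+\|x-y\|^2-\|\Delta\|^2/c
\le\|x-\bar x\|^2-2\gamma\scal{\zeta}{y-\bar x}.
\]
Now $\|\Delta\|\le\gamma\mu\|x-y\|$ and $\E\scal{\zeta}{x-\bar x}=0$, so \eqref{e:est2}
follows from the Cauchy--Schwarz inequality. Finally,
$2\gamma\sigma\sqrt d\le d/2+2\gamma^2\sigma^2$ gives \eqref{e:est3}.
\end{proof}

\begin{lemma}\label{l:prod}
Let $t_0,\ldots,t_k$ be distinct real nodes. Let $\alpha,\beta\in\CC$ be such that
$\beta\ne0$ and $\tau=-\alpha/\beta$ is not a node, and set
$\Lambda=\sum_j|\ell_j(\tau)|$. Fix $n,q\ge1$ and $\delta\in\left]0,1\right[$. Then there
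exist an integer $m$ and a Euclidean space $V$ with the following property.

For every $k$-round method on $V_\CC$ with $n$ samples and at most $q$ points per round,
there are symmetric operators $D_1,\ldots,D_m$ on $V$, with eigenvalues among the nodes,
and a point $z\in V_\CC$ of norm $R$ such that, when the samples are
\begin{equation}\label{e:oracle}
u\mapsto(\alpha+\beta D_\xi)(u-z),\qquad\text{$\xi$ uniform on $\{1,\ldots,m\}$},
\end{equation}
the output satisfies $\E\|\hat u-z\|^2\ge(1-\delta)R^2\Lambda^{-2n}$.
\end{lemma}

\begin{proof}
\emph{The instance.} Give the node $t_j$ the probability $|\ell_j(\tau)|/\Lambda>0$, and
let $\pi$ be the product probability on $\Theta=\{t_0,\ldots,t_k\}^m$. For an integer
$N\ge2$, let $V$ be the space of maps $f\colon\Theta\to\RR^N$, with
$\|f\|^2=\sum_\theta\pi(\theta)\|f(\theta)\|^2$. Define
$(D_lf)(\theta)=\theta_lf(\theta)$. Let $z\in V_\CC$ be the constant map with value
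$\zeta=R(e_1+ie_2)/\sqrt2$, where $e_1,e_2\in\RR^N$ are orthonormal. Note that $\zeta$ and
its conjugate $\overline\zeta$ are orthogonal in $\CC^N$.

We run the method on the data $(UD_lU^*,Uz)$, where $U$ is a uniformly distributed
orthogonal operator on $V$. It suffices to prove the bound on average over $U$. The run can
be simulated by a procedure as in Lemma~\ref{l:rot}, whose seed consists of the seed of the
method and $\xi_1,\ldots,\xi_n$. In each round, the procedure first pulls every query $u'$
back to $u=U^*u'$ by two backward steps. It then computes the vectors
$(\alpha+\beta D_{\xi_j})(u-z)$ and applies $U$ to each of them by two forward steps. At
the end, it pulls back the output, and we denote the result by $\hat u$. There are at most
$T=4nkq+2$ steps, and the error of the method is $\|\hat u-z\|$.

Let $g_1,\ldots,g_T$ be as in Lemma~\ref{l:rot}\ref{l:rotii}. Let $F\subset\CC^N$ be the
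complex span of all the real vectors $g_t(\theta)$, with $t\le T$ and $\theta\in\Theta$.

\emph{What the method can reach.} For $\mathbf k\in\mathbb N^m$, let
$\mathcal I_{\mathbf k}$ be the space of complex polynomials in $\theta_1,\ldots,\theta_m$
that vanish at $(\tau,\ldots,\tau)$ and have degree at most $\mathbf k_l$ in $\theta_l$ for
each $l$. Let $\mathcal V_{\mathbf k}\subset V_\CC$ consist of the maps
\begin{equation}\label{e:form}
u(\theta)=P(\theta)\zeta+\overline{Q(\theta)}\,\overline\zeta+h(\theta),
\qquad P,Q\in\mathcal I_{\mathbf k},\quad h\colon\Theta\to F .
\end{equation}
This is a complex subspace that contains every $g_t$. It is stable under conjugation, so it
contains the real and imaginary parts of its elements. If $u$ has the form \eqref{e:form},
then $(\alpha+\beta D_l)(u-z)$ has the same form, with $P,Q,h$ replaced by
\[
(\alpha+\beta\theta_l)(P-1),\qquad(\overline\alpha+\overline\beta\theta_l)Q,
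\qquad(\alpha+\beta\theta_l)h .
\]
Both new polynomials vanish at $(\tau,\ldots,\tau)$, and only their degree in $\theta_l$
can grow, by at most one.

Let $\mathbf k_l$ count the rounds made so far on samples with $\xi_j=l$. By induction on
the rounds, the subspace $W_t$ of Lemma~\ref{l:rot} lies in $\mathcal V_{\mathbf k}$.
Indeed, backward steps preserve this inclusion, so all queries of a round lie in
$\mathcal V_{\mathbf k}$, and the answers raise one entry of $\mathbf k$ by one. In
particular, $\hat u$ has the form \eqref{e:form} for the final $\mathbf k$.

\emph{The estimate.} The indices $\xi_1,\ldots,\xi_n$ are distinct with probability at
least $1-n^2/m$. On this event, the polynomial $P$ of $\hat u$ depends only on
$\theta_{\xi_1},\ldots,\theta_{\xi_n}$ and has degree at most $k$ in each. Lagrange
interpolation in these $n$ variables gives
\begin{equation}\label{e:lag}
1=|1-P(\tau,\ldots,\tau)|\le\Lambda^n\sum_\theta\pi(\theta)|1-P(\theta)|
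\le\Lambda^n\Big(\sum_\theta\pi(\theta)|1-P(\theta)|^2\Big)^{1/2}.
\end{equation}
Let $\Pi_F$ be the projection onto $F$, and set
$\epsilon=\|\Pi_F\zeta\|^2=\|\Pi_F\overline\zeta\|^2$. For $c,c'\in\CC$ and $w\in F$,
\[
\|c\zeta+c'\overline\zeta+w\|^2\ge(|c|^2+|c'|^2)R^2-\|\Pi_F(c\zeta+c'\overline\zeta)\|^2
\ge(|c|^2+|c'|^2)(R^2-2\epsilon).
\]
Apply this at each $\theta$, with $c=P(\theta)-1$. By \eqref{e:lag}, on the event above,
$\|\hat u-z\|^2\ge\Lambda^{-2n}(R^2-2\epsilon)$. The space $F$ is independent of the
indices. It has dimension at most $T|\Theta|$, and its law is invariant under the
orthogonal group of $\RR^N$. Hence $\E\epsilon\le R^2T|\Theta|/N$. For $m>n^2$, we obtain
\[
\E\|\hat u-z\|^2\ge\Big(1-\frac{n^2}{m}\Big)\Big(1-\frac{2T(k+1)^m}{N}\Big)R^2\Lambda^{-2n}.
\]
It remains to choose $m$ large, and then $N$ large.
\end{proof}

To use Lemma~\ref{l:prod} in $\HH$, identify $V_\CC$, regarded as a real space, with a
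subspace of $\HH$. Let $\Pi$ be the projection onto it, and set
\begin{equation}\label{e:embed}
A=\nu\Id,\qquad B_\xi u=(\alpha-\nu+\beta D_\xi)(\Pi u-z)-\nu z .
\end{equation}
Then $Az+B_\xi z=0$ for every $\xi$, and
$B_\xi u+\nu\Pi u=(\alpha+\beta D_\xi)(\Pi u-z)$. A method for \eqref{e:embed} therefore
yields a method for \eqref{e:oracle} with output $\Pi\hat x$, and
$\|\hat x-z\|\ge\|\Pi\hat x-z\|$.

\begin{theorem}\label{t:main}
Let $\nu>0$, $a=\nu/\mu$ and $\rho=a+\sqrt{1+a^2}$. For all $n,k\ge1$, the following hold.
\begin{enumerate}
\item\label{t:i} $\risk_1(n;\mathcal M_0)=R^2(1+a^2)^{-n}$. This value is attained by rule
\eqref{e:one} with $\gamma_j\equiv\nu/\mu^2$.
\item\label{t:ii} $R^2(1+a^2)^{-n}\rho^{-2n}\le\risk_2(n;\mathcal M_0)\le R^2\rho^{-2n}$.
The upper bound holds for rule \eqref{e:two} with $\gamma_j\equiv\rho/\mu$.
\item\label{t:iii} $\risk_k(n;\mathcal S)=R^2(1+a^2)^{-n}\rho^{-2(k-1)n}$.
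\item\label{t:iv} $\risk_1(n;\mathcal C)=R^2(1+2a)^{-2n}$. This value is attained by rule
\eqref{e:one} with $\gamma_j\equiv2/\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:iii}: Take $\alpha=\nu$, $\beta=i\mu$ and the nodes of Lemma~\ref{l:cheb}. Then
$\tau=ia$ and $\Lambda=\sqrt{1+a^2}\,\rho^{k-1}$. The linear part $i\mu D_\xi\Pi$ in
\eqref{e:embed} is skew-adjoint and has norm at most $\mu$, so the instance belongs to
$\mathcal S$. Lemma~\ref{l:prod} with $\delta\downarrow0$ gives the lower bound.

For the upper bound, let $Q$ be as in Lemma~\ref{l:cheb} and set
$P(s)=Q(-is/\mu)/Q(ia)$. Then $P(-\nu)=1$, and $|P|\le1/\Lambda$ on the segment
$i[-\mu,\mu]$. Replacing each coefficient of $P$ by its real part preserves both
properties, since it replaces $P(s)$ by $(P(s)+\overline{P(\overline s)})/2$. Write
$1-P(s)=(s+\nu)\widetilde P(s)$, where $\widetilde P$ is real and has degree at most $k-1$.
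If $S_j$ is the linear part of $B_{\xi_j}$, define $x_1=0$ and
\[
x_{j+1}=x_j-\widetilde P(S_j)(\nu x_j+B_{\xi_j}x_j).
\]
This takes $k$ calls of $B_{\xi_j}$, because $S_jw=B_{\xi_j}(x_j+w)-B_{\xi_j}x_j$. Almost
surely, $\nu x_j+B_{\xi_j}x_j=(\nu+S_j)(x_j-\bar x)$, so that
$x_{j+1}-\bar x=P(S_j)(x_j-\bar x)$. The spectral theorem gives $\|P(S_j)\|\le1/\Lambda$.

\ref{t:i}, \ref{t:ii}: The lower bounds follow from \ref{t:iii}, since
$\mathcal S\subset\mathcal M_0$. With $\sigma=0$ and $\gamma=\nu/\mu^2$, \eqref{e:est1}
gives $(1+a^2)^2s_{j+1}\le(1+a^2)s_j$. With $\gamma=\rho/\mu$, we have
$1+2\gamma\nu=\rho^2=\gamma^2\mu^2$, and \eqref{e:est2} gives $\rho^2s_{j+1}\le s_j$.

\ref{t:iv}: Take $\alpha=\nu+\mu/2$, $\beta=\mu/2$ and the nodes $\pm1$. Then
$\tau=-(1+2a)$ and $\Lambda=1+2a$. The linear part in \eqref{e:embed} is self-adjoint with
spectrum in $\{0,\mu\}$, so the instance belongs to $\mathcal C$. This gives the lower
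bound. Conversely, on $\mathcal C$ with $\gamma=2/\mu$, the operator $\Id-\gamma B_\xi$ is
nonexpansive and $J_{\gamma A}$ is $(1+2a)^{-1}$-Lipschitzian. Their composition fixes
$\bar x$ almost surely.
\end{proof}

Noise at the solution adds the same term to the complexity of one round and of two.

\begin{corollary}\label{c:noise}
Let $0<\nu\le\mu$ and $0<\varepsilon\le R^2/4$. Let $N_k$ be the least $n$ such that
$\risk_k(n;\mathcal M_\sigma)\le\varepsilon$. Then
\begin{equation}
N_1\asymp\frac{\mu^2}{\nu^2}\log\frac{R^2}{\varepsilon}+\frac{\sigma^2}{\nu^2\varepsilon},
\qquad
N_2\asymp\frac{\mu}{\nu}\log\frac{R^2}{\varepsilon}+\frac{\sigma^2}{\nu^2\varepsilon}.
\end{equation}
\end{corollary}

\begin{proof}
We have $\mathcal M_0\subset\mathcal M_\sigma$ and $\sqrt{1+a^2}\le\rho\le\exp(a)$. So
Theorem~\ref{t:main} gives
\begin{equation}\label{e:simple}
\risk_1(n;\mathcal M_\sigma)\ge R^2\exp(-na^2),\qquad
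\risk_2(n;\mathcal M_\sigma)\ge R^2\exp(-4na).
\end{equation}
For $\sigma>0$, we add the usual two-point argument. Let $e$ be a unit vector and
$r=\min\{R,\sigma/(2\nu\sqrt n)\}$. Take $A=\nu\Id$ and the constant operators
$B_\xi\equiv-\nu z+\sigma\xi e$, where $\xi$ is standard normal and $z=\pm re$. The two laws
of the $n$ samples have Kullback--Leibler divergence at most $1/2$, hence total variation
distance at most $1/2$. Since $\|\hat x-re\|^2+\|\hat x+re\|^2\ge2r^2$, we get, for every
$k$,
\begin{equation}\label{e:lecam}
\risk_k(n;\mathcal M_\sigma)\ge\tfrac12\min\big\{R^2,\sigma^2/(4\nu^2n)\big\}.
\end{equation}
The lower bounds follow from \eqref{e:simple} and \eqref{e:lecam}.

For the upper bounds, set $\bar\gamma=\nu/(2\mu^2)$ for rule \eqref{e:one} and
$\bar\gamma=1/(2\mu)$ for rule \eqref{e:two}. If $\gamma\le\bar\gamma$, then
$\gamma\nu\le1/2$, and \eqref{e:est1} or \eqref{e:est3} gives
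$(1+\gamma\nu)s_{j+1}\le s_j+2\gamma^2\sigma^2$. Suppose that $s_j\le2\delta$. Make
$\lceil2/(\gamma\nu)\rceil$ steps with $\gamma=\min\{\bar\gamma,\nu\delta/(4\sigma^2)\}$.
The mean squared error is then at most $2\delta/4+2\gamma\sigma^2/\nu\le\delta$. This stage
uses $\mathcal O(1/(\bar\gamma\nu)+\sigma^2/(\nu^2\delta))$ samples. Summing over
$\delta=R^2/2,R^2/4,\ldots$, until $\delta\le\varepsilon$, completes the proof.
\end{proof}

The dimension used in Lemma~\ref{l:prod} is very large. For methods such as
\eqref{e:srfb}, which evaluate each sample at one point, a dimension proportional to $n$ is
enough.

\begin{theorem}\label{t:dim}
Let $\HH=\RR^d$, where $d\ge4n+6$ is even, and let $\nu>0$ and $a=\nu/\mu$. For every method
that evaluates each of $n$ samples at no more than one point, there is an instance in
$\mathcal S$ such that $\E\|\hat x-\bar x\|^2\ge R^2\exp(-1-2na^2)$.
\end{theorem}

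\begin{proof}
Fix $z$ of norm $R$. Let $S_\xi$ be a fixed skew orthogonal matrix, conjugated by a
uniformly distributed orthogonal matrix, and set $B_\xi u=\mu S_\xi(u-z)-\nu z$. Rotate this
instance by an independent uniform $U$, and simulate the run as in Lemma~\ref{l:prod}. Each
query takes one backward step, which produces $u$, and one forward step, on the vector
$(\nu+\mu S_\xi)(u-z)$. The output takes one more backward step.

Let $W$ be the subspace of Lemma~\ref{l:rot} before a given step, and set $r=\dim W\le2n$.
Then $d-r-3\ge d/2\ge r$. Let $w$ and $w_+$ be the components of $z$ orthogonal to this
subspace before and after the step. They are nonzero almost surely, by the formulas below.

A backward step either leaves $W$ unchanged or adds a uniform direction of $W^\perp$. In
the latter case, $\|w\|^2/\|w_+\|^2$ has the law of $1+\chi_1^2/\chi^2_{d-r-1}$, with
independent chi-squared variables. Its conditional mean is $1+1/(d-r-3)\le1+2/d$.

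At a forward step, $u\in W$ and the sample is independent of the past. Hence
$S_\xi(u-z)$ has the law of $\|u-z\|g/\|g\|$, where $g$ is a standard Gaussian vector of
$(u-z)^\perp$. Let $g'$ be the component of $g$ orthogonal to $W+\RR w$. Since
$u-z\in W+\RR w$, the vector $g'$ is standard Gaussian in dimension $d-r-1$, and it is
independent of $g-g'$, which is standard Gaussian in dimension $r$. Set
$\kappa=\scal{g}{w}/\|w\|$ and $a'=a\|w\|/\|u-z\|\le a$. The component of
$(\nu+\mu S_\xi)(u-z)$ orthogonal to $W$ is proportional to
$(\kappa-a'\|g\|)w/\|w\|+g'$. Therefore
\[
\frac{\|w\|^2}{\|w_+\|^2}=1+\frac{(\kappa-a'\|g\|)^2}{\|g'\|^2}.
\]
The cross term has mean zero by symmetry. So the conditional mean of this ratio is at most
\[
1+a^2\Big(1+\frac{r}{d-r-3}\Big)+\frac1{d-r-3}\le1+2a^2+\frac2d .
\]

There are at most $n+1$ backward steps and $n$ forward steps. The final $w$ thus satisfies
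$\E[R^2/\|w\|^2]\le\exp(2na^2+(4n+2)/d)\le\exp(1+2na^2)$. The pulled-back output lies in
the final subspace, so its error is at least $\|w\|$. Jensen's inequality gives the bound
on average over $U$, and hence for some $U$.
\end{proof}

Without strong monotonicity, one round may yield no progress at all.

\begin{theorem}\label{t:zero}
Consider the instances with $A=0$ and $\nu=\sigma=0$, so that $B_\xi\bar x=0$ almost
surely. Measure the error by $\E\|B_\xi\hat x\|^2$, where $\xi$ is a fresh sample.
\begin{enumerate}
\item For every $n$, the minimax error of one-round methods is $\mu^2R^2$. It is attained
by $\hat x=0$.
\item Rule \eqref{e:two} with $\gamma_j\equiv1/(\sqrt2\mu)$, and with $\hat x$ drawn
uniformly from $x_1,\ldots,x_n$, has error at most $4\mu^2R^2/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): We have $\|B_\xi0\|\le\mu R$. For the lower bound, take $\alpha=0$, $\beta=i\mu$ and
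the nodes $\pm1$ in Lemma~\ref{l:prod}. Then $\tau=0$ and $\Lambda=1$. Moreover, $D_\xi$ is
an isometry, so \eqref{e: embed} gives $\|B_\xi\hat x\|=\mu\|\Pi\hat x-z\|$.

(ii): Here $x_j-y_j=\gamma B_{\xi_j}x_j$, and $\xi_j$ is independent of $x_j$. Summing
\eqref{e:est2} gives $\frac12\gamma^2\sum_{j}\E\|B_{\xi_j}x_j\|^2\le R^2$.
\end{proof}

\begin{remark}
We compare these results with earlier work and indicate their limits.
\begin{enumerate}
\item The new part is the lower bound. Estimate \eqref{e:est1} is the classical
forward-backward computation \cite{CR}. An upper bound of the type given for $N_2$ is due
to Mishchenko et al.\ \cite{Mish} when $A$ is a subdifferential. Recent work on same-sample
methods includes \cite{YL,LK}. We know of no earlier lower bound that separates all
one-round methods from two-round methods on monotone samples.
\item Lower bounds through extremal polynomials are classical for a single operator
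\cite{Nem,Azizian,ZHZ}, and the weights $|\ell_j(\tau)|/\Lambda$ come from optimal design
\cite{HL,BLO}. Theorem~\ref{t:main}\ref{t:iii} shows that the one-operator values multiply
exactly across independent samples. On $\mathcal S$, therefore, an optimal method needs to
remember only the current iterate from one sample to the next.
\item In \cite{NV}, the logarithm in the rate $\mathcal O(\log n/n)$ of \eqref{e:srfb} is
attributed to the lack of cocoercivity. For Problem~\ref{p:main}, Corollary~\ref{c:noise}
shows that the term in $1/\varepsilon$ needs no logarithm. The price of giving up
cocoercivity appears in the geometric term, where
Theorem~\ref{t:main}\ref{t:i} and \ref{t:iv} give it exactly.
\item There is no conflict with the guarantees for single-call methods under a uniform
variance bound \cite{NV,Hsieh,KLL}. In our one-round instances, the variance vanishes at the
solution but is of order $\mu^2R^2$ at the starting point.
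\item The instances of Lemma~\ref{l:prod} are finite sums, and the proof is unchanged if
the method sees the indices $\xi_j$. It requires $m$ to be large compared with $n^2$. We
claim nothing about methods that revisit the terms of a short sum or evaluate $B$ itself.
We also do not determine $\risk_2(n;\mathcal M_0)$ exactly.
\end{enumerate}
\end{remark}

\section{Ergodic convergence}\label{s:erg}

We now drop strong monotonicity and consider the primal-dual gap, as in the last section of
\cite{NV}. The coupling operator is known exactly in \cite{NV}, whereas here it is sampled.

\begin{problem}\label{p:saddle}
Let $\mathcal X$ and $\mathcal Y$ be infinite-dimensional separable real Hilbert spaces. Let
$f$ and $g^*$ be proper lower semicontinuous convex functions on $\mathcal X$ and
$\mathcal Y$. Let $K_\xi\colon\mathcal X\to\mathcal Y$ be a random linear operator with
$\|K_\xi\|\le\mu$, and let $c_\xi\in\mathcal X$ and $c'_\xi\in\mathcal Y$ be square
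integrable random vectors. The task is to find a saddle point of
\begin{equation}
G(x,v)=f(x)-g^*(v)+\E\big[\scal{K_\xi x}{v}+\scal{c_\xi}{x}-\scal{c'_\xi}{v}\big].
\end{equation}
This is \eqref{e:prob} on $\HH=\mathcal X\times\mathcal Y$, with
\[
A=\partial f\times\partial g^*,\qquad B_\xi(x,v)=(K_\xi^*v+c_\xi,\,-K_\xi x+c'_\xi).
\]
We assume that $\bar u=(\bar x,\bar v)\in\zer(A+B)$ satisfies $\|\bar u\|\le R$ and
$\E\|B_\xi\bar u-B\bar u\|^2\le\sigma^2$. The gap at this saddle point is
$\gap(x,v)=G(x,\bar v)-G(\bar x,v)$.
\end{problem}

\begin{theorem}\label{t:gap}
Let $\mathfrak G_k(n)$ be the minimax value of $\E\gap(\hat u)$ over $k$-round methods with
$n$ samples and instances of Problem~\ref{p:saddle}. Then
\begin{equation}
\mathfrak G_1(n)\asymp\frac{\mu R^2}{\sqrt n}+\frac{\sigma R}{\sqrt n},\qquad
\mathfrak G_2(n)\asymp\frac{\mu R^2}{n}+\frac{\sigma R}{\sqrt n}.
\end{equation}
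Both orders are attained by the average $\hat u=\frac1n\sum_{j=1}^ny_j$ in
Algorithm~\ref{a:main}, with $\nu=0$ and a constant step size.
\end{theorem}

\begin{proof}
Set $\Phi(x,v)=f(x)+g^*(v)$. A direct computation gives
\begin{equation}\label{e:gap}
\gap(u)=\Phi(u)-\Phi(\bar u)+\scal{B\bar u}{u-\bar u}.
\end{equation}
This function is convex. Since $p_j\in\partial\Phi(y_j)$, we have $\gap(y_j)\le\eta_j$, and
so $\gap(\hat u)\le\frac1n\sum_j\eta_j$.

For rule \eqref{e:one}, take $\gamma=R/((\mu R+\sigma)\sqrt n)$. By \eqref{e:est1},
\[
s_{j+1}+R^2+2\gamma\E\eta_j\le(1+2/n)(s_j+R^2).
\]
Multiplying by $(1+2/n)^{n-j}$ and summing gives $\gamma\sum_j\E\eta_j\le\exp(2)R^2$. For
rule \eqref{e:two}, take $\gamma=\min\{1/(2\mu),R/(\sigma\sqrt n)\}$. Summing
\eqref{e:est3} gives $2\gamma\sum_j\E\eta_j\le3R^2$. This proves the upper bounds.

For the lower bounds, embed $V$ in both $\mathcal X$ and $\mathcal Y$, and identify $x+iv$
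with $(x,v)$. For any $\nu>0$, the instance \eqref{e:embed} with $\alpha=\nu$ and
$\beta=i\mu$ is then an instance of Problem~\ref{p:saddle}. It has
$\Phi=\frac\nu2\|\cdot\|^2$, and $K_\xi$ equals $-\mu D_\xi$ on $V$ and $0$ on $V^\perp$.
The instance used for \eqref{e:lecam} is also of this form, with $K_\xi=0$. In both cases,
\eqref{e:gap} reduces to $\gap(u)=\frac\nu2\|u-\bar u\|^2$.

Take $\nu=\mu/\sqrt n$ for one round and $\nu=\mu/n$ for two rounds. The estimates
\eqref{e:simple}, which were obtained on these instances, give
\[
\mathfrak G_1(n)\ge\frac{\exp(-1)\,\mu R^2}{2\sqrt n},\qquad
\mathfrak G_2(n)\ge\frac{\exp(-4)\,\mu R^2}{2n}.
\]
If $\sigma>0$, then \eqref{e:lecam} with $\nu=\sigma/(2R\sqrt n)$ gives
$\mathfrak G_k(n)\ge\sigma R/(8\sqrt n)$ for every $k$.
\end{proof}

In Theorem~\ref{t:gap}, it matters that the gap is tested at a saddle point. At other test
points, no number of rounds improves on the order $n^{-1/2}$, even when $\sigma=0$.

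\begin{proposition}\label{p:unif}
Let $f$ and $g^*$ be the indicator functions of the closed balls of radius $R$ about the
origin. For every method with $n$ samples and any number of rounds, there exist an instance
of Problem~\ref{p:saddle} with $\sigma=0$ and a point $(x,v)$ in the product of these balls
such that
\begin{equation}
\E\big[G(\hat x,v)-G(x,\hat v)\big]\ge\frac{\mu R^2}{4\sqrt{n+1}} .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that the output lies in the product of the balls, since otherwise the gap is
$+\infty$. Let $e_0,\ldots,e_m$ be an orthonormal basis of a subspace
$V\subset\mathcal X$, and let $U$ be a uniformly distributed orthogonal operator on $V$. Fix
a unit vector $e\in\mathcal Y$, and set $\lambda=(n+1)^{-1/2}$. For $\xi$ uniform on
$\{\pm1,\ldots,\pm m\}$, define
\[
w_\xi=\lambda e_0+\operatorname{sign}(\xi)\sqrt{1-\lambda^2}\,e_{|\xi|},\qquad
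K_\xi x=\mu\scal{Uw_\xi}{x}e,\qquad c_\xi=0,\qquad c'_\xi=\mu\lambda Re .
\]
Every $B_\xi$ vanishes at $\bar u=(RUe_0,0)$. At the test point $(x,v)=(RUe_0,-Re)$,
\[
G(\hat x,v)-G(x,\hat v)=\mu\lambda R\big(R-\scal{Ue_0}{\hat x}\big).
\]
Projecting $\hat x$ onto $V$ does not change this quantity, so assume that $\hat x\in V$.

Reveal the vectors $Uw_{\xi_1},\ldots,Uw_{\xi_n}$, which determine the samples, and let $W$
be the span of the $w_{\xi_j}$. By Lemma~\ref{l:rot}\ref{l:roti}, the conditional mean of
$U^*\hat x$ lies in $W$, and its norm is at most $R$. If the $|\xi_j|$ are distinct, the
projection of $e_0$ onto $W$ has squared norm $n\lambda^2/(n\lambda^2+1-\lambda^2)=1/2$. The
gap is nonnegative in any case. Its mean is thus at least
$\mu\lambda R^2(1-1/\sqrt2)(1-n^2/m)$, which exceeds $\mu\lambda R^2/4$ for large $m$. The
bound then holds for some $U$.
\end{proof}

\begin{remark}
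On bounded domains, the order $n^{-1/2}$ in Proposition~\ref{p:unif} is attained by the
stochastic mirror-prox method with independent samples \cite{JNT}, which has one round. The
worst-case gap over all test points therefore does not distinguish one round from two. The
distance to the solution, the sample residual and the gap at a saddle point all do.
\end{remark}

\end{document}
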